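# Optimal frequency selection when speeds change only at timer ticks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaujal and Thierry select the N frequencies of a processor assuming that it can switch between two neighbouring frequencies at any instant. We determine how far this assumption can be relaxed. Each phase of the application is cut into m equal slots, each run at one frequency, and no work is carried over between phases. The power function is increasing and C², with positive second derivative at positive speeds. The required speed has a continuous density, and N is large. We find the order of the least excess energy, relative to a continuum of speeds, for every m. If m/ln N → ∞, it is asymptotic to the optimal excess with free switching multiplied by

$$1+\frac{8}{9\pi\,\zeta(3/2)^2}\,\frac{(\ln N)^3}{m}.$$

Of the order of (ln N)³ slots are necessary and sufficient to come within a constant factor of that optimum, whereas the two-neighbour policy needs of the order of N. If the designer may choose unequal slots, the threshold is log₂ ln N + O(1).

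**keywords:** Energy consumption; frequency selection; lower bounds; additive bases.

## 1 Introduction

A processor with finitely many frequencies can imitate any intermediate speed by sharing its time between two of them. For a convex power function, the best choice is the two neighbours of the desired speed [8]. This technique is known in circuit design as voltage dithering [2].

Several papers ask which frequencies should be built into the circuit. Saewong and Rajkumar [13] minimize the worst case loss when each desired speed is replaced by a single available one. Hua and Qu [7] give analytical solutions for two voltages and numerical methods for more. Gaujal and Thierry [5], whose model we follow, describe the desired speeds by a measure μ and use dynamic programming to find the best N frequencies under two-neighbour emulation. They also show that even spacing is optimal when the power is quadratic and μ is uniform. For a given set of speeds, Aupy, Benoit, Dufossé and Robert [1] compare the complexity of scheduling with one speed per task and with free switching.

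The optimum of [5] requires time to be divided in an exact ratio. If the frequency is set by a timer that ticks m times per phase, this ratio must be rounded upwards to meet the deadline. Rounding costs of the order of 1/(mN), while the whole excess energy minimized in [5] is of order 1/N². This suggests that about N ticks are needed.

In this paper we show that about (ln N)³ ticks are enough, and that no choice of frequencies and policy can do with fewer. The frequencies must be slightly irregular, and a few slots must be run at speeds other than the two neighbours. Under the smoothness assumptions of Section 2 and for large N, we obtain matching bounds for every m, with the exact constant when m/ln N → ∞. We know of no earlier bounds for frequency selection between the two extremes of one speed per phase and free switching.

Several ingredients are classical. The asymptotic formula for free switching is of the kind known from polygonal approximation [10] and dual quantization [11]. Our explicit construction localizes the digit construction of additive bases [12]. The constant ζ(3/2) comes from the enumeration of partitions into squares [6], which we handle with independent geometric variables as in [4]. The use of random sums to hit most targets goes back to [3]; see also [9]. A related trade-off, between the accuracy of several descriptions of a number and their joint accuracy, is studied in multiple description quantization [14].

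Section 2 gives the model and the two main theorems, and Section 3 proves them. Section 4 treats unequal slots and processors that may stop in the middle of a slot.

## 2 Presentation of the model

### 2.1 Slots and schedules

Speeds lie in [0,1], and speed x consumes power g(x). An application consists of phases of unit length. A phase requires an amount of work f, which is known when the phase starts and must be finished when it ends. Work cannot be done in advance for later phases. The distribution of f is a probability measure μ.

Throughout the paper we assume that:

- g is C² on [0,1], g′(0) ≥ 0, and g″ > 0 on (0,1];
- μ has a continuous density ρ on [0,1].

This includes $g(x)=x^\gamma$ for every γ ≥ 2.

A *selection* F consists of 0, 1 and at most N other speeds. A *cell* is an interval between consecutive points of F. A *schedule* is a sequence $(x_1,\dots,x_m)\in F^m$, each speed being used for a time 1/m. It is *feasible* for f if its mean is at least f, and its *excess* is then $\frac1m\sum_j g(x_j)-g(f)$.

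Let $e_m(f)$ be the excess of the best feasible schedule, with ties broken in a fixed order. We set

$$E_m(F)=\int_0^1 e_m\,d\mu,\qquad E_m^*(N)=\inf_F E_m(F).$$

We write m = ∞ for free switching. Then $e_\infty=h-g$, where h is the linear interpolation of g over F. Thus $E^*_\infty(N)$ is the optimal value $S^*(N,0,1)$ of [5] minus $\int g\,d\mu$.

The letters c and C denote positive constants that may change from line to line. They may depend on g, μ and on fixed auxiliary parameters, but never on N or m. The symbol ≍ means equality up to such constants. We write |·| for the cardinality of a finite set and for the length of other sets. We put L = ln N, and we fix a compact interval $I_0\subset(0,1)$ of positive length on which ρ > 0.

The *overshoot* and the *spread* of a feasible schedule are

$$\delta=\frac1m\sum_j (x_j-f)\ge0,\qquad v=\frac1m\sum_j(x_j-f)^2 .$$

The second divided difference g[x,y,z] is an average of g″/2 over the interval spanned by its arguments. It is continuous, and positive unless x = y = z = 0. Taylor's formula gives

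$$\text{excess}=g'(f)\,\delta+\frac1m\sum_j g[f,f,x_j]\,(x_j-f)^2. \tag{1}$$

Hence, for every fixed compact interval $I\subset(0,1)$,

$$\text{excess}\le C(\delta+v)\ \text{ for } f\in[0,1],\qquad \text{excess}\ge c(\delta+v)\ \text{ for } f\in I. \tag{2}$$

If f lies in the cell [a,b], then $e_\infty(f)=g[a,b,f](f-a)(b-f)$. Expanding g around its chord over [a,b] gives

$$\text{excess}=e_\infty(f)+\frac{g(b)-g(a)}{b-a}\,\delta+\frac1m\sum_j g[a,b,x_j]\,(x_j-a)(x_j-b). \tag{3}$$

All terms of (3) are nonnegative, so $e_m\ge e_\infty$.

### 2.2 Statement of the problem

We want to know how large m must be for $E^*_m(N)$ to approach $E^*_\infty(N)$, which is of order $N^{-2}$. The solutions designed for free switching need m ≥ cN.

**Proposition 1.** *The expected excess is at least c/(mN) in each of the following cases: every phase uses only the two neighbours of f, whatever the selection; or the selection is $\{i/(N+1):0\le i\le N+1\}$, whatever the schedules.*

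*Proof.* In both cases the schedules have at most R = m(N+1)+1 distinct means. The values of f served with overshoot at most $|I_0|/(2R)$ therefore have total length at most $|I_0|/2$. Apply (2) on the rest of $I_0$. □

Other selections and policies do much better.

**Theorem 1.** *For all sufficiently large N and all m ≥ 1,*

$$E^*_m(N)\asymp\begin{cases} m^2\,N^{-2m/(m+1)} & \text{if } m\le L,\\[2pt] N^{-2}\,(1+L^3/m) & \text{if } m\ge L.\end{cases}$$

To state the sharp form, let ζ be the Riemann zeta function and put

$$\Lambda=\Big(\int_0^1(\rho g''/2)^{1/3}df\Big)^3,\quad A=\sqrt\pi\,\zeta(3/2),\quad \kappa=\frac4{27A^2},\quad W=\frac16+\frac{\kappa L^3}{m}.$$

**Theorem 2.** *If N → ∞ and m/L → ∞, the value m = ∞ being allowed, then*

$$E^*_m(N)=(1+o(1))\,\Lambda W/N^2 .$$

In this range the ratio $E^*_m/E^*_\infty$ is asymptotic to $1+6\kappa L^3/m$. The constant 6κ ≈ 0.0415 depends on neither g nor μ. For m ≤ L the ratio is at least $cL^2$, because $N^{1/(m+1)}\ge L/(m+1)$. Together, the two theorems show that the ratio stays bounded exactly when $m/L^3$ stays away from 0, and that it tends to 1 exactly when $m/L^3\to\infty$.

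## 3 Solution for equal slots

The idea is as follows. A cell has length about 1/N, and the overshoot must be about 1/N². So about N schedules with different means are needed in each cell. Running one slot at the j-th frequency away from the cell costs about $j^2/(mN^2)$. The number of multisets of positive integers with $\sum j^2\le u$ is exponential in $u^{1/3}$, which leads to $u\asymp L^3$.

### 3.1 An explicit selection

**Lemma 1.** *Let k ≥ 1, β ≥ 2 and M ≥ 1 be integers, and let w = 1/M. There is a set D ⊂ [0,1) of at most kβM points with the following property. For every s with 0 ≤ s/k ≤ 1−3w, there are $x_1,\dots,x_k\in D$ such that*

$$0\le\sum_i x_i-s\le w\beta^{-k},\qquad |x_i-s/k|<3w .$$

*Proof.* Let D consist of the numbers $w(z+t\beta^{-i})$ for integers 0 ≤ z < M, 0 ≤ t < β and 1 ≤ i ≤ k. Round s/w up to a multiple of $\beta^{-k}$, and write the result in base β as $z+\sum_{i=1}^k t_i\beta^{-i}$. Then |z − s/w| < 1. Split z into k nonnegative integers $z_i$ with $|z_i-z/k|<1$, and put $x_i=w(z_i+t_i\beta^{-i})$. Both inequalities hold. The second gives $x_i<1$, so $x_i\in D$. □

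**Lemma 2.** *Let N be large.*

*(i) If m ≤ L, then $E_m^*(N)\le Cm^2N^{-2m/(m+1)}$.*

*(ii) If m ≥ L, there is a selection such that $e_m\le CW/N^2$ outside an interval whose contribution to $E_m$ is at most $C(L/m+L/N)/N^2$.*

*Proof.* (i) Apply Lemma 1 with k = m, $\beta=\lceil N^{1/(m+1)}\rceil$ and $M=\lfloor N/(m\beta)\rfloor$, and take F = D ∪ {1}. We have $w\asymp mN^{-m/(m+1)}$ and $\beta^{-m}\le\beta/N\le w$.

For f ≤ 1−3w, the choice s = mf gives $\delta\le w^2$ and $v\le9w^2$. For larger f, use speed 1 throughout. This costs O(w) on an interval of length 3w. By (2), $E_m(F)=O(w^2)$.

(ii) Apply Lemma 1 with $k=\lfloor L\rfloor$, β = 3 and $M=\lfloor N/(6k)\rfloor$. Then |D| ≤ N/2 and w ≍ L/N. Add to D the grid of step $d=1/\lfloor N/2\rfloor\le w$.

For f ≤ 1−4w, fill m−k slots with the two grid points around f, so that their sum lies between (m−k)f − d and (m−k)f. The missing amount s lies in [kf, kf+d], and Lemma 1 supplies it in the other k slots. We obtain

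$$\delta\le w3^{-k}/m\le C/N^2,\qquad v\le d^2+16kw^2/m\le CW/N^2 .$$

For f > 1−4w, use the two grid points around f in all slots and round the sum upwards. This gives δ ≤ d/m and v ≤ d² on an interval of length O(L/N). In both cases (2) gives the claim. □

This proves the upper bounds of Theorem 1.

### 3.2 Lower bounds

The order of the slots is irrelevant, so we count schedules as multisets. Let $\psi(t)=-\ln(1-e^{-t})$, a decreasing function of t > 0. Expanding in powers of $e^{-t^2}$ and integrating term by term gives

$$\int_0^\infty\psi(t^2)\,dt=\frac A2,\qquad \int_0^\infty\frac{t^2\,dt}{e^{t^2}-1}=\frac A4 . \tag{4}$$

**Lemma 3.** *Let X be a finite set with weights ω(x) ≥ 0, let ν > 0, and let u be real. The number of multisets of m elements of X with total weight at most u is at most*

$$\exp\Big(u+\nu m+\sum_{x\in X}\psi(\nu+\omega(x))\Big).$$

*Proof.* Each such multiset contributes at least $e^{-u-\nu m}$ to the expansion of $\prod_x(1-e^{-\nu-\omega(x)})^{-1}$. □

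We first apply this when there are few slots.

**Lemma 4.** *There is $c_0\in(0,1)$ such that $E^*_m(N)\ge cm^2N^{-2m/(m+1)}$ for N large and $m\le c_0L$.*

*Proof.* Fix F and put $w=C\sqrt{E_m(F)}$ with C large. By (2) and Markov's inequality, the best schedule satisfies $\delta+v\le w^2$ on a set $G\subset I_0$ of length at least $|I_0|/2$. We may assume that w ≤ 1, since otherwise the claim is immediate.

Cut the line into blocks of length w. For the block with centre z, put

$$n_z=\sum_{x\in F}e^{-(x-z)^2/w^2}.$$

We have $\sum_z n_z\le3(N+2)$. So, for a large constant $C_1$, the blocks with $n_z>C_1Nw$ have total length at most $|I_0|/4$. At most 3/w blocks meet [0,1]. Hence some block with $n_z\le C_1Nw$ contains a part of G of length at least cw.

The schedules used on this part satisfy $\sum_j(x_j-z)^2/w^2\le4m$. Apply Lemma 3 with $\omega(x)=(x-z)^2/w^2$ and $e^\nu=2+n_z/m$. Since $\psi(t)\le2e^{-t}$ for t ≥ ln 2, there are at most $(e^6(2+n_z/m))^m$ such schedules. Each serves a set of values of f of length at most $w^2$, because $\delta\le w^2$. Therefore, for some constant $C_2\ge2$,

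$$1\le w\,\big(C_2\max(1,Nw/m)\big)^m .$$

Take $c_0=1/(2\ln C_2)$. If Nw ≤ m, we get $N\le mC_2^m\le L\sqrt N$, which is false for large N. Hence $w^{m+1}\ge(m/(C_2N))^m$. As $m^{1/(m+1)}\le2$, this gives $w\ge cmN^{-m/(m+1)}$. □

The next lemma gives the sharp constant. It makes no assumption on how the frequencies are spaced.

**Lemma 5.** *Fix θ > 0, a compact interval I ⊂ (0,1) of positive length, and an open interval J ⊃ I. Let $q=\min_I g''/2$. If N → ∞, m/L → ∞, and the selections F satisfy |F ∩ J| ≤ θN, then*

$$\int_I e_m\,df\ge(1-o(1))\,\frac{q\,|I|^3\,W}{(\theta N)^2}.$$

*Proof.* Passing to subsequences, we may assume that $\int_Ie_m=O(W/N^2)$, and that either $m>L^4$ always or $m\le L^4$ always. Note that $W=o(L^2)$.

We begin with the first term of (3). A cell that meets I in an interval of length t contributes at least $ct^3$ to $\int_Ie_\infty$, so t = o(1). The union I′ of the cells contained in I therefore has length |I| − o(1). There are at most θN such cells, so by convexity

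$$\int_{I'}e_\infty\,df\ge\frac q6\sum_{[a,b]\subset I}(b-a)^3\ge(1-o(1))\frac{q|I|^3}{6(\theta N)^2}. \tag{5}$$

If $m>L^4$, then W = 1/6 + o(1) and the proof is complete.

Suppose now that $m\le L^4$. Put r = m/L, so that r → ∞ and $r\le L^3$. Define

$$\ell=r^{-1/4}\frac LN,\qquad \nu=r^{-2},\qquad \sigma=\frac{2L|I|}{3A\theta N}.$$

By the first inequality in (5), the cells of I′ longer than ℓ have total length

$$O\big(W/(N\ell)^2\big)=O\big(\sqrt r/L^2+1/\sqrt r\big)=o(1).$$

The subset of I where $e_m>L^3/N^2$ has length $O(W/L^3)=o(1)$. Remove both sets from I′ and call the remainder G.

For f ∈ G, (2) shows that the best schedule has $\delta+v\le CL^3/N^2$. In particular $(x_j-f)^2\le mv\le CL^7/N^2$. Thus, for large N, all its speeds lie in J. Moreover $g[a,b,x_j]\ge q-o(1)$ uniformly, where [a,b] is the cell of f. From (3),

$$e_m(f)\ge e_\infty(f)+(q-o(1))\frac{U(f)}m,\qquad U(f)=\sum_j\operatorname{dist}(x_j,[a,b])^2. \tag{6}$$

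To bound U from below, consider the function

$$\Psi(f)=\sum_{x\in F\cap J}\psi\big(\nu+\operatorname{dist}(x,[a,b])^2/\sigma^2\big),$$

which is constant inside each cell. By Lemma 3, for a given cell at most $N/L^4$ multisets of m elements of F ∩ J satisfy

$$U/\sigma^2\le L-4\ln L-\nu m-\Psi .$$

Each is the best schedule on a subset of G of length at most $CL^3/N^2$, by the bound on δ. Over at most N+1 cells, these subsets have total length O(1/L). Remove them from G, which still has length |I| − o(1). Since νm = L/r, we now have, uniformly on G,

$$U(f)/\sigma^2\ge L-o(L)-\Psi(f).$$

For f ∈ G we also have $\operatorname{dist}(x,[a,b])\ge|x-f|-\ell$. Integrating each term of Ψ separately and using (4),

$$\int_G\Psi\,df\le\theta N\big(2\ell\psi(\nu)+A\sigma\big)=(1+o(1))\,\tfrac23L|I|,$$

because $\ell\psi(\nu)/\sigma=O(r^{-1/4}\ln r)=o(1)$. It follows that

$$\int_GU\,df\ge(1-o(1))\,\frac{\sigma^2L|I|}3=(1-o(1))\,\frac{\kappa L^3|I|^3}{(\theta N)^2}.$$

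Now use (6) on G and $e_m\ge e_\infty$ on the rest of I′, and apply (5). □

*Proof of the lower bound in Theorem 2.* Fix a small η > 0. Choose finitely many disjoint compact intervals $I_i\subset(0,1)$, i ≥ 1, such that the numbers $\gamma_i=\min_{I_i}\rho\cdot\min_{I_i}g''/2$ satisfy

$$\sum_i\gamma_i^{1/3}|I_i|\ge\Lambda^{1/3}-\eta .$$

Choose disjoint open intervals $J_i\supset I_i$. Any sequence of selections has a subsequence along which all the ratios $|F\cap J_i|/N$ converge. Along it, we eventually have $|F\cap J_i|\le\theta_iN$ for fixed $\theta_i>0$ with $\sum_i\theta_i\le1+\eta$. Lemma 5 and Hölder's inequality give

$$\liminf\frac{N^2E_m(F)}W\ge\sum_i\frac{\gamma_i|I_i|^3}{\theta_i^2}\ge\frac{(\Lambda^{1/3}-\eta)^3}{(1+\eta)^2}.$$

The sequence and η were arbitrary, so the bound follows. □

*Proof of the lower bounds in Theorem 1.* Lemma 4 covers $m\le c_0L$. The bound just proved holds along every sequence with m/L → ∞. Hence there is a constant K ≥ 1 such that $E_m^*(N)\ge\Lambda W/(2N^2)$ whenever N ≥ K and m ≥ KL.

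If $c_0L<m<KL$, choose a multiple m′ of m in [KL, 2KL]. Subdividing the slots shows that $E^*_m(N)\ge E^*_{m'}(N)\ge cL^2/N^2$. This is the order claimed in this range. □

### 3.3 A selection with the optimal constant

We now perturb an evenly spaced selection at random. We first need many inexpensive ways to use the frequencies on one side of a cell.

**Lemma 6.** *Fix η > 0. For N large, there is a family 𝒫 of at least $N^{1/2+c}$ multisets of integers from [cL, CL] with the following properties. They all have the same size p ≤ CL and the same sum, and each has sum of squares at most $(1+\eta)^3\kappa L^3/2$.*

*Proof.* Put s = 2(1+η)L/(3A). Let $A_1$ and $A_2$ be the two integrals in (4), restricted to [τ, 1/τ]. Since 3As/4 = (1+η)L/2, we can fix τ > 0 so small that $(A_1+A_2)s\ge(1/2+\eta/4)L$.

For the integers j ∈ [τs, s/τ], take independent multiplicities $n_j$ with

$$\Pr(n_j=n)=(1-e^{-j^2/s^2})\,e^{-nj^2/s^2},\qquad n\ge0 .$$

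Their means and variances are bounded in terms of τ. By Riemann sums and Chebyshev's inequality, with probability tending to 1,

$$\sum_jn_j\le Cs,\qquad \Big|\sum_jn_jj^2/s^2-A_2s\Big|\le s^{2/3}.$$

Each outcome with these properties has probability

$$\exp\Big(-\sum_j\psi(j^2/s^2)-\sum_jn_jj^2/s^2\Big)=e^{-(A_1+A_2+o(1))s}.$$

So there are at least $N^{1/2+\eta/4-o(1)}$ such outcomes. As $A_2<A/4$, their sums of squares are at most $As^3/4=(1+\eta)^3\kappa L^3/2$. The pair (size, sum) takes $O(L^3)$ values. We keep the outcomes with its most frequent value. □

**Lemma 7.** *Fix θ, η > 0 and an interval I ⊂ [0,1]. Let N → ∞ and m/L → ∞, with m finite. There are a set X ⊂ I of at most (1+η)θN speeds and a set G ⊂ I of length |I| − o(1) such that every f ∈ G has a feasible schedule in $X^m$, with*

$$\delta=o(N^{-2})\ \text{uniformly},\qquad \int_Gv\,df\le(1+\eta)^4\,\frac{|I|^3W}{(\theta N)^2}.$$

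*Proof.* Map I affinely onto [0,T], where T = θN. Fix an integer Q ≥ 3/η. Let $\xi_i$, i ∈ ℤ, be independent and uniform on [0,1). Put

$$y_i=i+\xi_i/Q,\qquad Z=Q\mathbb Z\cup(Q+1/Q)\mathbb Z .$$

Let X consist of the points $y_i$ and the points of Z that lie in [0,T]. Then |X| ≤ (1+2/Q)T + 3 ≤ (1+η)T for large N.

Every multiple s of 1/Q is a sum of two points of Z at distance O(1) from s/2. Indeed, Q² and Q²+1 are coprime, so s is the sum of one point from each progression. These two points can then be shifted in opposite directions by any multiple of Q(Q²+1).

Fix a target $t\in[L^2,T-L^2]$ and let $i=\lfloor t\rfloor$. Condition on $\xi_{i-1},\xi_i,\xi_{i+1}$. They determine the consecutive points a ≤ t < b of the sequence $(y_k)$, and b − a ≤ 1 + 1/Q ≤ 2. Take 𝒫 and p from Lemma 6. For large N we have m ≥ 2p+2, and we fill the slots in three groups.

*First group.* Run m′ = m − 2p − 2 slots at a or b, with a sum within 2 of m′t. For x ∈ {a,b},

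$$(x-t)^2=(t-a)(b-t)+(a+b-2t)(x-t).$$

These slots therefore contribute at most m(t−a)(b−t) + 4 to $\sum_j(x_j-t)^2$.

*Second group.* Choose a pair (P,P′) ∈ 𝒫². Use the speeds $y_{i+j}$ for j ∈ P and $y_{i-j}$ for j ∈ P′, with multiplicities. Each is within j+1 of t, so these 2p slots contribute at most $(1+o(1))(1+\eta)^3\kappa L^3$. Since P and P′ have the same sum, these speeds add up to $2p\,i+Y_{P,P'}/Q$, where

$$Y_{P,P'}=\sum_{j\in P}\xi_{i+j}+\sum_{j\in P'}\xi_{i-j}.$$

*Third group.* The amount R still needed to reach mt satisfies |R − 2t| ≤ 2p + 2. Fill the last two slots with points of Z whose sum is ⌈QR⌉/Q, chosen as above. They are within O(L) of t and contribute $O(L^2)$.

This schedule is feasible. All its speeds are within O(L) of t, hence in X. Call the pair (P,P′) *successful* if ⌈QR⌉ − QR ≤ 1/N. This means that $Y_{P,P'}$ modulo 1 belongs to an arc of length 1/N, which is fixed by the conditioning.

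The variables $Y_{P,P'}$ involve only unconditioned ξ's. Their coefficient vectors are distinct and have the same sum 2p > 0, so no two are proportional. A nontrivial integer combination of two of them is thus a nonzero integer combination of the ξ's, and is uniform modulo 1. All nonconstant Fourier coefficients of their joint distribution therefore vanish. Hence the $Y_{P,P'}$ are uniform and pairwise independent modulo 1.

The number of successful pairs has mean $|\mathcal P|^2/N\ge N^{2c}$, and its variance is at most its mean. By Chebyshev's inequality it is zero with probability at most $N^{-2c}$. Integrating over the conditioning and over t, we find one choice of the ξ's for which all targets in [0,T] have a successful pair, except for a set of length at most $TN^{-2c}+2L^2=o(T)$. Let G correspond to these targets.

In the original scale, the overshoot on G is at most $(|I|/T)/(QNm)=o(N^{-2})$. In the new scale, the spread satisfies

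$$v\le(t-a)(b-t)+(1+o(1))(1+\eta)^3\kappa L^3/m .$$

The first term has integral at most $(1+1/Q)^2T/6$. So the integral of v over the retained targets is at most $(1+\eta)^4WT$ for large N. Returning to I multiplies this by $(|I|/T)^3$. □

*Proof of the upper bound in Theorem 2.* First let m be finite, and fix η ∈ (0,1). Cut [0,1] into finitely many intervals $I_i$, with positive numbers $\gamma_i\ge\max_{I_i}\rho\cdot\max_{I_i}g''/2$ such that

$$\sum_i\gamma_i^{1/3}|I_i|\le\Lambda^{1/3}+\eta .$$

Choose $\theta_i$ proportional to $\gamma_i^{1/3}|I_i|$, with sum (1−η)/(1+η). Lemma 7 gives sets $X_i$ and $G_i$. Let F be the union of the $X_i$ and of the selection of Lemma 2(ii) with parameter ⌊ηN⌋. It has at most N speeds besides 0 and 1.

The complement of the union of the $G_i$ has length o(1). By Lemma 2(ii), it contributes $o(W/N^2)$ to $E_m(F)$. On each $G_i$ we use (1), with all speeds in $I_i$. This gives

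$$\limsup\frac{N^2E_m(F)}W\le(1+\eta)^4\sum_i\frac{\gamma_i|I_i|^3}{\theta_i^2}\le\frac{(1+\eta)^6}{(1-\eta)^2}(\Lambda^{1/3}+\eta)^3 .$$

Now let η → 0. The case m = ∞ follows from the case m = N, since $e_\infty\le e_m$. □

## 4 Several extensions

### 4.1 Slots of unequal lengths

Suppose that the designer also chooses positive slot lengths $\alpha_1,\dots,\alpha_m$ with sum 1. These lengths do not depend on f. All averages over slots are now weighted by the $\alpha_j$, and (1)–(3) remain valid. Let $\tilde E^*_m(N)$ be the infimum of the expected excess over selections and slot lengths.

**Theorem 3.** *For all sufficiently large N and all m ≥ 1,*

$$\tilde E^*_m(N)\asymp N^{-2+2^{1-m}},$$

*and evenly spaced frequencies attain this order. In particular, the optimal excess is $O(N^{-2})$ exactly when $m\ge\log_2\ln N-O(1)$.*

*Proof.* We start with the upper bound. Let F be the grid of step d = 1/N. Put

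$$V=N^{2^{1-m}},\qquad u_i=2^{1-i}\,V^{1-2^{i-1}},\qquad \alpha_i=u_i\Big/\sum_ju_j\le u_i .$$

Then $u_1=1$, $u_i\le u_{i-1}/2$, $u_{i-1}^2/u_i=2^{3-i}V$ and $u_m\le Vd$.

For i = 1, …, m in turn, let $x_i$ be the smallest multiple of d, possibly negative, such that

$$r_i=\sum_{j\le i}u_j(x_j-f)\ge0 .$$

We have $r_i<u_id$ and $x_i\le x_1\le1$. For i ≥ 2,

$$u_i|x_i-f|=|r_i-r_{i-1}|\le u_{i-1}d,\qquad\text{so}\qquad u_i(x_i-f)^2\le2^{3-i}Vd^2 .$$

If no $x_i$ is negative, this is a feasible schedule with $\delta\le Vd^2$ and $v\le5Vd^2$.

Otherwise let $x_i$ be the first negative value. Then i ≥ 2 and $f\le du_{i-1}/u_i$. Use the speed $x_1$ in slots i, …, m instead. The resulting schedule is feasible, with $v\le6Vd^2$ and $\delta\le2u_{i-1}d$. The integral of δ over all such f is at most $\sum_{i\ge2}2d^2u_{i-1}^2/u_i\le8Vd^2$. By (2), the expected excess is $O(Vd^2)$.

For the lower bound, fix F and the lengths, numbered so that $\alpha_1\ge\dots\ge\alpha_m$. Let ε be a large constant times the expected excess, and now put $V=N^2\varepsilon$. By (3) and Theorem 2, the constant can be chosen so that V ≥ 1. We use (2), Markov's inequality, and the weak Hardy–Littlewood maximal inequality for the counting measure of F. They give a set $G\subset I_0$ of length at least $|I_0|/4$ on which the best schedule has δ + v ≤ ε and

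$$|F\cap[f-t,f+t]|\le C_1Nt\quad\text{for all }t>0 .$$

Let $K_i$ be the number of prefixes $(x_1,\dots,x_i)$ among the best schedules on G. Clearly $K_1\le N+2$. Suppose that $f,f_0\in G$ have the same prefix of length l − 1 ≥ 1. Both are within $\sqrt{\varepsilon/\alpha_1}$ of $x_1$, so the l-th speed used for f is within $3\sqrt{\varepsilon/\alpha_l}$ of $f_0$. Fixing one $f_0$ for each prefix, we obtain

$$K_l\le3C_1\sqrt{V/\alpha_l}\;K_{l-1}. \tag{7}$$

Let $\tau_i=\sum_{l>i}\alpha_l$. The Cauchy–Schwarz inequality gives, on G,

$$\Big|\sum_{l\le i}\alpha_lx_l-(1-\tau_i)f\Big|\le\varepsilon+\sqrt{\varepsilon\tau_i}.$$

Consequently, if $\tau_i\le1/2$,

$$|G|\le4K_i\big(\varepsilon+\sqrt{\varepsilon\tau_i}\big). \tag{8}$$

Put $Y_i=BV(1+K_i/N)$, where B ≥ 2 is a large constant. Suppose that $Y_i<N$. Then $4K_i\varepsilon<4/B\le|G|/2$. By (8), either $\tau_i>1/2$ or $K_i\sqrt{\varepsilon\tau_i}\ge|G|/8$. In both cases $\tau_i>0$ and

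$$\tau_i^{-1/2}\le C_2\sqrt V\,(1+K_i/N),$$

with $C_2$ independent of B. Since $\sum_{j\ge1}2^{-j}=1$, there is j ≥ 1 with i + j ≤ m and $\alpha_{i+j}\ge2^{-j}\tau_i$. If $B\ge3\sqrt2\,C_1C_2$, then (7) gives $K_l/K_{l-1}\le2^{(j-1)/2}Y_i$ for i < l ≤ i+j. As $Y_i\ge2$,

$$Y_{i+j}\le Y_i^{\,1+j+j(j-1)/2}\le Y_i^{\,2^j}.$$

Start at i = 1 and repeat this step as long as $Y_i<N$. We reach an index i ≤ m with

$$N\le Y_i\le Y_1^{2^{i-1}}\le(3BV)^{2^{m-1}}.$$

Hence $V\ge N^{2^{1-m}}/(3B)$, which is the required bound. □

### 4.2 Stopping inside a slot

We return to equal slots. A processor that finishes early might avoid paying for the overshoot by stopping at once. This does not change our results.

**Proposition 2.** *Theorems 1 and 2 remain true if the processor may drop to speed 0 at any instant and stay there until the end of the phase.*

*Proof.* The upper bounds are unaffected. A run of the new kind is a schedule in which one slot is cut short by a time ι ≤ 1/m, all later slots having speed 0. Formulas (1)–(3) hold with time averages.

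For f in a fixed compact interval I ⊂ (0,1), we have $\iota f^2\le v$. By (2), ι is at most C times the excess of the run. Completing the interrupted slot therefore gives an ordinary feasible schedule whose excess is at most C times that of the run. The proof of Lemma 4 only uses the excess on $I_0$, so that lemma still holds.

In Lemma 5, inequality (5) is unchanged. When $m\le L^4$, define G from the excess of the best run. On G we have $\iota=O(L^3/N^2)=o(1/m)$, and the completed schedule satisfies $\delta+v\le CL^3/N^2$. Each of its slots has weight at least (1−o(1))/m in the run, and the additional time at speed 0 contributes a nonnegative term to (3). So (6) holds with U computed from the completed schedule, and the rest of the proof applies to completed schedules.

Finally, subdividing the slots still preserves every run. Both lower bounds now follow as in Section 3.2. □

### 4.3 Further extensions

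Our results are asymptotic in N and do not identify the best selection for a circuit with two or three frequencies. They also depend on μ having a density: if μ consists of at most N atoms, one slot is enough to obtain zero excess. We have not determined the exact constants for m = O(ln N) or for unequal slots. As in [5], speed changes are free of charge. A switching cost would penalize the schedules of Section 3.3, which visit many frequencies in each phase.

## 5 Conclusion

For smooth convex power functions and continuous workload densities as in Section 2, the optimum of Gaujal and Thierry is approached with m equal slots per phase exactly when m grows faster than (ln N)³. Below this scale there is a loss that no selection and no policy can avoid. We have determined its order for every m, and its exact asymptotic value when m/ln N → ∞.
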